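\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithmdef}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\maker}{\mathbb{M}}
\newcommand{\taker}{\mathbb{T}}

\title{A Perfectly Invisible Handshake:\\ Limits on Regulating Persistent Overpricing\\ When Fundamentals Are Unobserved}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Agents that maximize mark-to-market wealth can push a price ever further above its fundamental value. We ask how much of this a regulator can prevent without observing the fundamental.
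For i.i.d.\ log-shocks of finite positive variance, we construct a feasible strategy under which the sequence of trade prices has \emph{exactly} the law of the fundamental, while the ratio of price to fundamental tends to infinity almost surely.
The log-ratio can be kept eventually above a nondecreasing rate $g$ in this way if and only if $\sum_t g(t)^2/t^2<\infty$.
The construction carries over to every market design in which one agent privately observes such shocks and the price tracks the fundamental, even if all orders, quotes and portfolios are public.
Independent Gaussian appraisals of the fundamental make all persistent overpricing detectable if and only if their total precision is infinite.
We then study price-based fines whose expected cost to an honest market is at most $t^{\gamma+o(1)}$ over $t$ rounds.
For $\gamma<1$ and bounded fines, no-regret learners with finite regular menus never stop moving the price, provided that no coarse correlated equilibrium of the unregulated game has zero impact. If their moves have upward drift, the log-ratio is at least an explicit constant times $\log t$, and this constant cannot be improved in general.
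For $\gamma<1/2$, agents that maximize the expected log-price net of fines over $T$ rounds gain asymptotically at least $\sigma\sqrt{(1-2\gamma)T\log T}$, where $\sigma^2$ is the variance of the log-shocks. This is tight when the log-shocks have an exponential moment.
\end{abstract}

\section{Introduction}

A regulator who suspects that an asset is overpriced cannot look up its value. It can only compare the behavior of the market with that of an honest one, and act when the two disagree. As trading passes to algorithms that are rewarded for the marked value of their holdings, it matters how much protection this comparison gives.

\citet{foscari} showed that such algorithms share an interest in raising the price. They gave conditions under which decentralized learning leads a maker and a taker to strategies with \emph{persistent overpricing}, meaning that the ratio of price to fundamental tends to infinity almost surely. Their log-price acquires a constant extra drift, which is easy to notice. They leave open whether the phenomenon survives regulation or a change of market design.

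We answer this question for regulators who do not observe the fundamental. Our main result is that persistent overpricing need not leave any statistical trace. Trade prices can have the same law as the fundamental and still outgrow it with probability one. Every test on prices then fires with exactly its false-alarm probability, even if the regulator knows the strategy in use. We find exactly how fast such overpricing can grow, and how much overpricing remains when myopic or farsighted agents respond to fines.

\paragraph{Contributions.}
Throughout, log-shocks are i.i.d.\ with variance $\sigma^2\in(0,\infty)$, and mispricing is the logarithm of price over fundamental.
\begin{itemize}
\item We characterize invisible overpricing. A nondecreasing rate $g$ is attainable without changing the law of trade prices if $\sum_t g(t)^2/t^2<\infty$, and is otherwise detected almost surely by a suitable audit. The construction applies to any market design with a privately informed agent and a price that tracks the fundamental. We also identify which schedules of Gaussian appraisals restore detection (Section~\ref{sec:invisible}).
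\item We show that bounded fines with sublinear cost to an honest market cannot stop no-regret learners with finite regular menus, unless zero impact was already an equilibrium. When the learners' manipulations have upward drift, we obtain a logarithmic lower bound on mispricing. For a single gradient learner whose actions induce linearly independent return laws, we give fines that attain it (Section~\ref{sec:myopic}).
\item For agents that maximize the expected log-price net of fines over $T$ rounds, we compute the gain that the best regulator must concede. It is $(1+o(1))\sigma\sqrt{(1-2\gamma)T\log T}$ when the cost to an honest market has exponent $\gamma<1/2$ and the log-shocks have an exponential moment (Section~\ref{sec:farsighted}).
\end{itemize}

\paragraph{Modeling remarks.}
We keep the trading protocol of \citet{foscari} and add a regulator. An observer who could split each return into news and price impact would know the fundamental, so some part of this split must be hidden for the question to arise. In the basic model the regulator sees trade prices only. In Section~\ref{sec:designs} it sees every action, and what is hidden is a trader's private news. In both cases it knows the law of the shocks. The results of Section~\ref{sec:invisible} concern what agents can do. We do not claim that standard learning algorithms find the invisible strategy. Sections~\ref{sec:myopic} and~\ref{sec:farsighted} concern what learning and optimization force them to do.

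\paragraph{Technical challenges.}
It is classical that a square-summable drift is hard to detect. Such a drift still changes the law of prices. If the law is to be preserved exactly, expected mispricing must be zero at every date, although mispricing tends to infinity on almost every path. The strategy must also act without seeing future shocks. We meet these requirements with a secret, heavy-tailed date at which the maker switches from lowering the price to raising it. The two behaviors are balanced against an observer's posterior for that date. This posterior must tend to zero, but slowly enough that the upward pushes have infinite sum. For learners, the difficulty is that fines are limited only in an honest market, so a regulator with enough evidence may fine in every round. We bound the overpricing that must occur before it has this evidence.

\paragraph{Related work.}
Adaptive agents can learn supra-competitive or manipulative behavior \citep{calvano,dou,tsaknaki}, and audits for such behavior and their blind spots are studied by \citet{hartline} and \citet{xu}. \citet{summers} argued that tests of market efficiency have little power against slowly varying mispricing. Approximate undetectability goes back to \citet{kakutani} and underlies the square-root law of covert communication \citep{bash}. The closest technique is due to \citet{rasonyi}, from whom we take the idea of balancing two hidden drifts against a posterior. Appendix~\ref{app:related} gives a fuller comparison.

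\section{Model}\label{sec:model}

Rounds are indexed by $t\ge1$. Each round opens with a shock $\varepsilon_t>0$ and closes with one trade.

\begin{definition}[Prices and mispricing]
Fix $S_0=F_0>0$. The pre-trade price, the trade price and the fundamental are
\[
P_t=S_{t-1}\varepsilon_t,\qquad S_t=P_t+\delta_t,\qquad F_t=F_{t-1}\varepsilon_t,
\]
where $\delta_t>-P_t$ is the price impact. The mispricing is $M_t=\log(S_t/F_t)$. Overpricing is persistent if $M_t\to\infty$ almost surely.
\end{definition}

\begin{assumption}\label{ass:shocks}
The log-shocks $\xi_t=\log\varepsilon_t$ are i.i.d.\ with law $\mu$ and variance $\sigma^2\in(0,\infty)$.
\end{assumption}

This assumption is in force throughout. Write $d_t=\log(1+\delta_t/P_t)$ for the log-impact and $X_t=\log(S_t/S_{t-1})$ for the return between trades. Then
\[
X_t=\xi_t+d_t,\qquad M_t=\sum_{s\le t}d_s .
\]
We also use the centered sums $B_t=\sum_{s\le t}(\xi_s-\E\xi_1)$ and $Y_t=\sum_{s\le t}(X_s-\E\xi_1)=B_t+M_t$.

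\subsection{Two-player game and strategy profiles}

A maker $\maker$ and a taker $\taker$ start with positive cash $C$ and inventory $I$. After seeing $P_t$, the maker quotes $\alpha_t\ge0$ and $\beta_t\le0$. The taker then buys a signed quantity $Q_t$ at price $S_t$, where $\delta_t=\alpha_t\sqrt{Q_t}$ if $Q_t\ge0$ and $\delta_t=\beta_t\sqrt{-Q_t}$ otherwise.

Strategies may be randomized and may depend on the history, but not on future shocks. We let $\F_{t-1}$ contain everything drawn before $\xi_t$, so that $\xi_t$ is independent of $\F_{t-1}$. A profile is \emph{feasible} if all cash and inventory positions stay positive. It is \emph{honest} if $d_t=0$ for all $t$, in which case $S_t=F_t$.

Every non-anticipating sequence $(d_t)$ comes from a feasible profile. Indeed, the taker can trade in the direction of $d_t$ half of the largest quantity that can be settled at price $P_te^{d_t}$, and the maker can quote accordingly. We therefore often describe a profile by its impacts. Our main construction needs no help from the taker, who may follow the stationary rule of \citet{foscari}.

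\begin{definition}[Stationary taker]\label{def:taker}
Fix $\varphi,k\in(0,1)$. In each round, using a fresh coin, the taker buys $Q_t^+=k^2\min\{I^\maker_t,C^\taker_t/P_t\}$ with probability $\varphi$ and otherwise sells $Q_t^-=k^2\min\{I^\taker_t,C^\maker_t/P_t\}$.
\end{definition}

\subsection{Regulators}

The regulator observes the returns $X_t$. It also has a random element $U$, which is $\F_0$-measurable and independent of the shocks and of the players' coins. It has two instruments.

\begin{definition}[Audit]
An audit is a stopping time for the regulator's observations. It fires if it is finite. It has level $\eta$ if it fires with probability at most $\eta$ under an honest profile.
\end{definition}

\begin{definition}[Fines and burden]
A fine schedule is a sequence of measurable functions $f_t(U,X_1,\dots,X_t)\ge0$, with total $\Phi_t=\sum_{s\le t}f_s$. It is bounded if the $f_t$ share a finite upper bound. Its burden $A(t)$, assumed finite, is the expectation of $\Phi_t$ under an honest profile. It has exponent at most $\gamma$ if $A(t)\le t^{\gamma+o(1)}$.
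\end{definition}

Fines are deducted from payoffs and do not alter portfolios. The burden limits only what an honest market pays. Once prices look suspicious, the regulator may fine in every round.

\section{Invisible overpricing profiles}\label{sec:invisible}

\begin{definition}[Invisible profile]
A profile is invisible if $(U,X_1,X_2,\dots)$ has the same law as $(U,\xi_1,\xi_2,\dots)$.
\end{definition}

Under an invisible profile, every audit and every fine has its honest distribution. If $\E\varepsilon_1=1$, the trade price is a martingale in its own filtration, so an outside investor who watches prices sees no drift to trade on.

A \emph{rate} is a positive, nondecreasing and unbounded sequence $g(1),g(2),\dots$.

\begin{theorem}[Invisible overpricing]\label{th:invisible}
Let $g$ be a rate and $\eta\in(0,1)$.
\begin{enumerate}
\item[(i)] If $\sum_t g(t)^2/t^2<\infty$, there is a feasible invisible profile with $M_t/g(t)\to\infty$ almost surely. Its log-impacts are bounded, and with probability at least $1-\eta$ none of them is negative. The taker is stationary, with any prescribed $\varphi$ and any sufficiently small $k$.
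\item[(ii)] If $\sum_t g(t)^2/t^2=\infty$, there is an audit of level $\eta$ that, under every profile, fires almost surely on the event that $M_t\ge g(t)$ for all large $t$.
\end{enumerate}
In particular, an invisible profile with $M_t\ge g(t)$ for all large $t$ almost surely exists if and only if the series converges.
\end{theorem}

Thus $\sqrt t/\log t$ can be sustained invisibly, while $\sqrt{t/\log t}$ can be detected almost surely. No rate lies between these two cases: requiring the law to be preserved exactly costs nothing compared with merely escaping each audit with positive probability.

\subsection{The secret date}

The maker first needs a way to tilt the law of a single return.

\begin{lemma}[Tilting]\label{lem:tilt}
Fix $\varphi\in(0,1)$. There are constants $\Delta,\bar d>0$ and a function $\psi$ with $|\psi|\le1/2$ and $\int\psi\,d\mu=0$ with the following property. Let the taker be stationary with $k^2e^{\bar d}<1$. For any tilt $\theta_t\in[-1,1]$ chosen before round $t$, the maker has feasible quotes such that, given $\F_{t-1}$,
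\[
X_t\sim(1+\theta_t\psi)\,\mu,\qquad \E[d_t\mid\F_{t-1}]=\Delta\theta_t,\qquad |d_t|\le\bar d,
\]
and $d_t\ge0$ whenever $\theta_t\ge0$.
\end{lemma}

\begin{algorithmdef}[Secret date]\label{alg:secret}
Fix $b_t\in[0,1]$ and a nonincreasing sequence $u_t\in(0,1)$ tending to zero. Before trading starts, the maker privately draws $\tau\in\{1,2,\dots\}$ with $\Pb(\tau>t)=u_t$ for $t\ge1$, and sets $Z_0=1$. In round $t$ she computes $p_t=u_tZ_{t-1}$, applies the tilt
\[
\theta_t=\begin{cases}-b_t(1-p_t)&\text{if }t<\tau,\\ +b_tp_t&\text{if }t\ge\tau,\end{cases}
\]
and sets $Z_t=Z_{t-1}\bigl(1-b_t(1-p_t)\psi(X_t)\bigr)$.
\end{algorithmdef}

We show that $p_t$ is the probability of $\{\tau>t\}$ given past returns. The tilt therefore averages to zero for an observer, whatever has been seen so far. Yet $\tau$ is finite, so on almost every path all but finitely many tilts are upward. Expected mispricing remains zero because the increasingly rare paths with a late $\tau$ carry a large negative mispricing. Appendix~\ref{app:invisible} chooses $b_t$ and $u_t$ and completes the proof.

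An invisible profile does not raise the expected price. Its branch $\tau=1$ does, and it is almost as hard to penalize.

\begin{corollary}\label{cor:branch}
Let $g$ be a rate with $\sum_t g(t)^2/t^2<\infty$ and let $\eta\in(0,1)$. There is a feasible profile with $d_t\ge0$ for all $t$ and $M_t/g(t)\to\infty$ almost surely, under which the firing probability of every audit and the expectation of every fine are at most $1/(1-\eta)$ times their honest values. If $A(t)=O(g(t))$, then $\E[M_t-\Phi_t]/g(t)\to\infty$.
\end{corollary}

\subsection{Arbitrary market designs}\label{sec:designs}

One might hope to escape Theorem~\ref{th:invisible} by publishing more data or by changing the rules of trade. This fails as long as some permanent news has to reach the price through a trader.

\begin{definition}[Market with an informed agent]
Consider any procedure, with any number of agents, that produces in each round a price $S_t>0$ and a record of all actions, portfolios and payments. It is a market with an informed agent if the following hold.
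\begin{itemize}
\item The shock $\xi_t$ is shown in round $t$ to one agent, and it affects play only through her actions.
\item All other randomness is collected in $U$, which is independent of $(\xi_t)$.
\item The fundamental satisfies $\log F_t=G_t(U)+\sum_{s\le t}\xi_s$ for some functions $G_t$.
\end{itemize}
\end{definition}

The term $G_t$ covers public news and the information of other agents, and $\sigma$ may be arbitrarily small. The procedure may include competing makers, arbitrageurs, taxes, position limits and trading halts. The agents may run any learning algorithms. As before, $M_t=\log(S_t/F_t)$.

\begin{theorem}[Invisible overpricing in any design]\label{th:design}
Let $g$ be a rate with $\sum_t g(t)^2/t^2<\infty$. In a market with an informed agent, take any profile with $\liminf_t M_t/g(t)>-\infty$ almost surely, for instance one with bounded mispricing. The informed agent can change her own strategy so that the joint law of $U$ and the entire record is unchanged and $M_t/g(t)\to\infty$ almost surely. If payoffs depend only on $U$ and the record, and the original profile is a Nash equilibrium, then so is the new one.
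\end{theorem}

Mark-to-market wealth net of fines is a function of the record. Hence any such design that supports accurate prices in equilibrium among mark-to-market agents also supports persistent overpricing in equilibrium, and no market data distinguish the two.

For a concrete case, let the maker fix the relative impacts of a buy and of a sell. Let the taker learn privately, in each round, which of these two moves the fundamental has made. If she follows her signal, the price equals the fundamental. By occasionally trading against it she can make their ratio diverge, while her order signs remain i.i.d.\ with the original law.

\begin{remark}[Shared news]\label{rem:shared}
Suppose that several agents observe $(\xi_t)$ and that $\mu$ has no atoms. Then they can jointly obtain the conclusion on the record and on $M_t$ without communication or a common random device, so checking their actions against each other does not help. We make no equilibrium claim in this case.
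\end{remark}

\subsection{Appraisals of the fundamental}

What does help is information on the level of the fundamental. Return to the model of Section~\ref{sec:model} and fix precisions $\omega_t\ge0$. Whenever $\omega_t>0$, an appraisal $\hat F_t$ is published after round $t$, with
\[
\log\hat F_t=\log F_t+\omega_t^{-1/2}\zeta_t .
\]
The $\zeta_t$ are standard normal and independent of each other and of all other randomness. Audits may now use the appraisals.

\begin{theorem}[Appraisals]\label{th:appraisal}
Let $g$ be a rate with $g(t)/t$ nonincreasing, and let $\eta\in(0,1)$.
\begin{enumerate}
\item[(i)] If $\sum_t(t^{-2}+\omega_t)g(t)^2<\infty$, some feasible profile has $M_t\ge g(t)$ for all large $t$ almost surely, and keeps the law of the regulator's observations within total variation distance $\eta$ of the honest law.
\item[(ii)] If this series diverges, the conclusion of Theorem~\ref{th:invisible}(ii) holds.
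\item[(iii)] An audit of level $\eta$ that fires almost surely under every persistently overpricing profile exists if and only if $\sum_t\omega_t=\infty$.
\end{enumerate}
\end{theorem}

For this purpose, the whole price history is worth as much as appraisals of precision $t^{-2}$. Note that part~(i) gives approximate rather than exact invisibility.

\section{Fines and learning dynamics in the myopic case}\label{sec:myopic}

We now turn to agents that make no attempt to hide and simply learn from their rewards. There may be any finite number of them. Before round $t$, each agent picks a trading rule from a finite menu. The joint action $a_t\in\A$ is $\F_{t-1}$-measurable and determines the conditional law of $d_t$ given $\xi_t$ and $\F_{t-1}$. For $a\in\A$, let $\nu_a$ be the resulting law of the return, and put
\[
m(a)=\E_a[d],\qquad \kappa(a)=\E_a[e^d-1].
\]
These are the mispricing drift and the myopic reward per unit of position value in \citet{foscari}. Call $a$ \emph{quiet} if $d=0$ almost surely, and let $\A_0$ be the set of quiet actions.

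\begin{assumption}[Regular menus]\label{ass:menu}
Some action is quiet and some action has $m(a)>0$. Each $\nu_a$ has a positive density $\ell_a$ with respect to $\mu$. Under every action, the variables $d$, $e^d$ and $\log\ell_{a'}(X)$ for $a'\in\A$ have finite variance.
\end{assumption}

With log-normal shocks, the density and moment conditions hold for any finite family of the feasible stationary profiles of \citet{foscari}, since each $\nu_a$ is then a mixture of two translates of a Gaussian. Define
\[
D(a)=\int\log\ell_a\,d\nu_a,\qquad c^\star=\min_{a:\,m(a)>0}\frac{m(a)}{D(a)}\in(0,\infty).
\]
The constant $c^\star$ is the least overpricing that accompanies one unit of statistical evidence.

Under a fine schedule, each agent's expected reward in round $t$ is
\[
R_t(a)=\kappa(a)-\int f_t(U,X_1,\dots,X_{t-1},x)\,\nu_a(dx).
\]
Agent $i$ has \emph{no regret} if $\sum_{s\le t}\bigl(R_s(b,a_{s,-i})-R_s(a_s)\bigr)\le o(t)$ almost surely for every $b$ in her menu. Finally, let
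\[
\rho=\min_{q}\ \max_{i,b}\ \sum_{a\in\A_0}q(a)\,\kappa(b,a_{-i}),
\]
where $q$ ranges over distributions on $\A_0$. Thus $\rho>0$ says exactly that no coarse correlated equilibrium of the unregulated stage game is supported on quiet actions.

\begin{theorem}[No-regret learners under fines]\label{th:myopic}
Suppose that Assumption~\ref{ass:menu} holds, $\rho>0$, the fine schedule is bounded, and every agent has no regret. Let $\mathcal E$ be the event that non-quiet actions with $m(a)\le0$ are played only finitely often.
\begin{enumerate}
\item[(i)] If $A(t)=o(t)$, then almost surely non-quiet actions are played infinitely often, and $M_t\to\infty$ almost surely on $\mathcal E$.
\item[(ii)] If the schedule has exponent at most $\gamma\in[0,1)$, then almost surely on $\mathcal E$,
\[
\liminf_{t\to\infty}\frac{M_t}{\log t}\ge(1-\gamma)\,c^\star .
\]
\end{enumerate}
\end{theorem}

In case (ii) the price exceeds the fundamental by a polynomial factor. The event $\mathcal E$ is certain if every non-quiet action has positive drift. For example, take log-normal shocks and stationary profiles in which sells have no impact, the maker chooses among positive ask-side illiquidities, and the taker chooses among buy sizes that include zero and a positive size. Then $\rho>0$ and $\mathcal E$ is certain. Outside $\mathcal E$ we make no claim about the sign of mispricing, since fines can be designed to reward downward manipulation.

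The constant cannot be improved in general. Consider one learner, with the other agents' actions fixed. She draws $a_t$ from a distribution $q_t$ and runs projected gradient ascent, $q_{t+1}=\Pi(q_t+\lambda R_t)$, where $\Pi$ is the Euclidean projection onto the simplex.

\begin{theorem}[Matching fines]\label{th:sharp}
Suppose that Assumption~\ref{ass:menu} holds and the laws $(\nu_a)_{a\in\A}$ are linearly independent. For each $\gamma\in[0,1)$ there is a bounded fine schedule of exponent at most $\gamma$ with the following property. For every step size $\lambda>0$ and every $q_1$, the learner has no regret, $\Pb(\mathcal E)=1$, and $M_t/\log t\to(1-\gamma)c^\star$ almost surely.
\end{theorem}

This regulator lets the learner manipulate during rare windows. It uses the evidence collected there to justify fines in all other rounds.

\section{Farsighted objectives and connection to the myopic case}\label{sec:farsighted}

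A no-regret learner ignores the effect of today's returns on future fines. We now let the agents plan over a known horizon $T$. We take as their common objective the expected log-value of one unit of the asset, net of fines. Subtracting the constant $\E\log F_T$, this is
\[
J_T(\pi)=\E[M_T-\Phi_T]
\]
for a feasible profile $\pi$ with integrable log-impacts. Since fines are nonnegative, $\E M_T\ge J_T(\pi)$.

\begin{theorem}[Farsighted agents under fines]\label{th:farsighted}
Let $\gamma\in[0,1/2)$ and $r_T=\sigma\sqrt{(1-2\gamma)T\log T}$.
\begin{enumerate}
\item[(i)] For every fine schedule of exponent at most $\gamma$, there are feasible profiles $\pi_T$ with nonnegative impacts and $J_T(\pi_T)\ge(1-o(1))r_T$. Hence all profiles that do at least as well have $\E M_T\ge(1-o(1))r_T$.
\item[(ii)] Suppose that $\E e^{\lambda|\xi_1|}<\infty$ for some $\lambda>0$. Then the schedule
\[
\Phi_t=2\max_{s\le t}(Y_s-r_s)^+
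\]
has exponent at most $\gamma$ and gives $J_T(\pi)\le r_T$ for all $T$ and $\pi$. Under it, every sequence of profiles with $J_T\ge(1-o(1))r_T$ satisfies $M_T/r_T\to1$ in $L^1$.
\end{enumerate}
\end{theorem}

Without regulation, \citet{foscari} find that myopic and farsighted incentives lead to the same region of strategies. Regulation separates them. With a subpolynomial burden, the best fines hold the gradient learner of Theorem~\ref{th:sharp} to $c^\star\log T$, but must concede $\sigma\sqrt{T\log T}$ to agents that anticipate them.

\section{Conclusion}

In our model, surveillance of prices can slow persistent overpricing but cannot exclude it. Below an explicit threshold it is compatible with exactly honest statistics, in any design that relies on a trader to bring permanent news into the price. Fines that spare honest markets also leave overpricing in place, at the rates and under the conditions of Sections~\ref{sec:myopic} and~\ref{sec:farsighted}. Detection becomes possible once the regulator receives appraisals of infinite total precision. Open questions include whether reinforcement learners trained against a detector discover strategies like Algorithm~\ref{alg:secret}, and how the threshold changes for dependent or heavy-tailed private shocks.

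\begin{thebibliography}{99}

\bibitem[Bash et~al.(2013)]{bash}
B.~A. Bash, D.~Goeckel, and D.~Towsley. Limits of reliable communication with low probability of detection on AWGN channels. \emph{IEEE Journal on Selected Areas in Communications}, 31(9), 2013.

\bibitem[Calvano et~al.(2020)]{calvano}
E.~Calvano, G.~Calzolari, V.~Denicol\`o, and S.~Pastorello. Artificial intelligence, algorithmic pricing, and collusion. \emph{American Economic Review}, 110(10), 2020.

\bibitem[Chassang(2013)]{chassang}
S.~Chassang. Calibrated incentive contracts. \emph{Econometrica}, 81(5), 2013.

\bibitem[Cripps et~al.(2004)]{cripps}
M.~W. Cripps, G.~J. Mailath, and L.~Samuelson. Imperfect monitoring and impermanent reputations. \emph{Econometrica}, 72(2), 2004.

\bibitem[Dou et~al.(2025)]{dou}
W.~W. Dou, I.~Goldstein, and Y.~Ji. AI-powered trading, algorithmic collusion, and price efficiency. NBER working paper, 2025.

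\bibitem[Foscari et~al.(2025)]{foscari}
L.~Foscari, E.~Guidotti, N.~Cesa-Bianchi, T.~Chavdarova, and A.~Ferrara. The invisible handshake: Persistent overpricing by adaptive market agents. arXiv:2510.15995, 2025.

\bibitem[Goldstein(1979)]{goldstein}
S.~Goldstein. Maximal coupling. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 46, 1979.

\bibitem[Hardy et~al.(1952)]{hlp}
G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya. \emph{Inequalities}. Cambridge University Press, second edition, 1952.

\bibitem[Hartline et~al.(2024)]{hartline}
J.~D. Hartline, S.~Long, and C.~Zhang. Regulation of algorithmic collusion. arXiv:2401.15794, 2024.

\bibitem[Jackson and Sonnenschein(2007)]{jackson}
M.~O. Jackson and H.~F. Sonnenschein. Overcoming incentive constraints by linking decisions. \emph{Econometrica}, 75(1), 2007.

\bibitem[Kakutani(1948)]{kakutani}
S.~Kakutani. On equivalence of infinite product measures. \emph{Annals of Mathematics}, 49(1), 1948.

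\bibitem[Kyle(1985)]{kyle}
A.~S. Kyle. Continuous auctions and insider trading. \emph{Econometrica}, 53(6), 1985.

\bibitem[Lai and Robbins(1985)]{lai}
T.~L. Lai and H.~Robbins. Asymptotically efficient adaptive allocation rules. \emph{Advances in Applied Mathematics}, 6(1), 1985.

\bibitem[Radner(1981)]{radner}
R.~Radner. Monitoring cooperative agreements in a repeated principal-agent relationship. \emph{Econometrica}, 49(5), 1981.

\bibitem[R\'asonyi et~al.(2009)]{rasonyi}
M.~R\'asonyi, W.~Schachermayer, and R.~Warnung. Hiding a drift. \emph{Annals of Probability}, 37(6):2459--2479, 2009.

\bibitem[Renault et~al.(2013)]{renault}
J.~Renault, E.~Solan, and N.~Vieille. Dynamic sender--receiver games. \emph{Journal of Economic Theory}, 148(2), 2013.

\bibitem[Summers(1986)]{summers}
L.~H. Summers. Does the stock market rationally reflect fundamental values? \emph{Journal of Finance}, 41(3), 1986.

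\bibitem[Tsaknaki et~al.(2026)]{tsaknaki}
I.-Y. Tsaknaki, A.~Macr\`i, and F.~Lillo. Can reinforcement learning efficiently discover price manipulation? arXiv:2607.06121, 2026.

\bibitem[Xu et~al.(2026)]{xu}
X.~Xu, C.~Wu, J.~Lu, K.~Tan, S.~Tao, and H.~Hong. Collusion with competitive marginals: Price-level audits are blind by construction. arXiv:2607.26385, 2026.

\bibitem[Zhang et~al.(2024)]{steering}
B.~H. Zhang, G.~Farina, I.~Anagnostides, et~al. Steering no-regret learners to a desired equilibrium. \emph{ACM Conference on Economics and Computation}, 2024.

\end{thebibliography}

\appendix

\section{Related Work Discussion}\label{app:related}

One line of work concerns hiding a drift. By \citet{kakutani}, square-summable tilts of an i.i.d.\ sequence give an equivalent law, and the same scaling appears in covert communication \citep{bash}. The proof of Theorem~\ref{th:appraisal}(i) is an argument of this kind. Combining equivalence with the exact couplings of \citet{goldstein} yields identically distributed walks that drift apart, but such couplings may look at future increments and so need not be trading strategies. Non-anticipating drifts that leave a law unchanged appear in the equilibrium order flow of \citet{kyle} and in \citet{rasonyi}. The latter give two hidden types opposite drifts, proportional to $1-p_t$ and $p_t$, as we do. In that two-type construction the drift has a random sign and a finite integral. Our addition is the switch at a secret date. It makes the cumulative drift diverge in a prescribed direction, at every rate that no audit rules out.

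A second line concerns audits and undetectable deviations. Reports that mimic the distribution of true types are central in \citet{jackson} and \citet{renault}. \citet{hartline} audit pricing algorithms through their regret, and point out that sellers can pass by acting on costs or information that they do not have. The reduction behind Theorem~\ref{th:design} is this familiar substitution. What is new is the substituted sequence, which has exactly the right law and a cumulative error that tends to $+\infty$. \citet{xu} study collusion that preserves each bidder's marginal distribution and lies in the dependence between bidders. Here the joint law of all observables is preserved.

A third line concerns incentives under imperfect monitoring. \citet{steering} steer no-regret learners with limited payments. Our budget binds only under honest play. The change of measure in Theorem~\ref{th:myopic} follows \citet{lai}, and its qualitative part resembles the impermanence of reputations in \citet{cripps}. The fines in Theorem~\ref{th:farsighted}(ii) draw on the tolerance bands of \citet{radner} and on high-water-mark contracts \citep[see][]{chassang}.

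\section{Technical appendix}

We use Copson's inequality, the dual form of Hardy's inequality \citep[Chapter~IX]{hlp}: for $z_t\ge0$,
\begin{equation}\label{eq:copson}
\sum_{s\ge1}\Bigl(\sum_{t\ge s}\frac{z_t}{t}\Bigr)^2\le4\sum_{t\ge1}z_t^2 .
\end{equation}
We also use the following bound. If $z_t>0$ is summable with tails $\bar z_t=\sum_{s\ge t}z_s$, then
\begin{equation}\label{eq:tails}
\sum_t\frac{z_t}{\sqrt{\bar z_t}}\le2\sum_t\bigl(\sqrt{\bar z_t}-\sqrt{\bar z_{t+1}}\bigr)=2\sqrt{\bar z_1}.
\end{equation}

\begin{lemma}\label{lem:mart}
Let $(e_t)$ be martingale differences with $\E[e_t^2\mid\F_{t-1}]\le Kv_t$, where $K$ is a constant and $v_t\ge0$ is $\F_{t-1}$-measurable. Put $V_t=\sum_{s\le t}v_s$. Then almost surely $\sum_{s\le t}e_s=O(1+V_t^{2/3})$.
\end{lemma}

\begin{proof}
The martingale $\sum_{s\le t}e_s(1+V_s)^{-2/3}$ has second moment at most $K\int_0^\infty(1+v)^{-4/3}dv=3K$. Hence its absolute value has an almost surely finite supremum $\Gamma$. Summation by parts gives $|\sum_{s\le t}e_s|\le2\Gamma(1+V_t)^{2/3}$.
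\end{proof}

The next lemma provides all our audits. The case $\omega_t\equiv0$ is the model without appraisals.

\begin{lemma}\label{lem:audit}
Let $g$ be any positive sequence with $\sum_t(t^{-2}+\omega_t)g(t)^2=\infty$, and let $\eta\in(0,1)$. There is an audit of level $\eta$ that, under every profile, fires almost surely on the event that $M_t\ge g(t)$ for all large $t$.
\end{lemma}

\begin{proof}
Let $V_n=\sum_{t\le n}(t^{-2}+\omega_t)g(t)^2$. The regulator can compute
\[
T_n=\sum_{t\le n}g(t)\Bigl(\frac{Y_t}{t^2}+\omega_t\log\frac{S_t}{\hat F_t}\Bigr)
=\sum_{t\le n}(t^{-2}+\omega_t)g(t)M_t+\Xi_n,
\]
where appraisal terms with $\omega_t=0$ are omitted and
\[
\Xi_n=\sum_{s\le n}(\xi_s-\E\xi_1)\sum_{t=s}^n\frac{g(t)}{t^2}-\sum_{t\le n}g(t)\sqrt{\omega_t}\,\zeta_t .
\]
The variable $\Xi_n$ does not depend on the profile. Applying \eqref{eq:copson} with $z_t=\mathbf 1\{t\le n\}g(t)/t$ gives $\E\Xi_n^2\le KV_n$ for $K=\max\{1,4\sigma^2\}$.

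Choose $n_1<n_2<\cdots$ with $V_{n_j}\ge9K2^j/\eta$, and fire at the first $n_j$ with $T_{n_j}\ge V_{n_j}/3$. By Chebyshev's inequality,
\[
\Pb\bigl(|\Xi_{n_j}|\ge V_{n_j}/3\bigr)\le\eta2^{-j}.
\]
Under an honest profile $T_n=\Xi_n$, so the audit has level $\eta$. Under any profile, the Borel--Cantelli lemma gives $\Xi_{n_j}>-V_{n_j}/3$ for all large $j$. If also $M_t\ge g(t)$ for all large $t$, then $T_{n_j}\ge2V_{n_j}/3-O(1)$, and the audit fires.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tilt}}

Since $\sigma>0$, there are bounded intervals $G^-$ and $G^+$ of positive $\mu$-measure with $\sup G^-<\inf G^+$. Let $\mu^\pm=\mu(\cdot\mid G^\pm)$ and $\bar d=\sup G^+-\inf G^-$. Define
\[
c=\min\{\varphi,1-\varphi\}\cdot\min\{\mu(G^-),\mu(G^+)\},\qquad
\psi=c\Bigl(\frac{\mathbf 1_{G^+}}{\mu(G^+)}-\frac{\mathbf 1_{G^-}}{\mu(G^-)}\Bigr).
\]
Then $|\psi|\le1/2$, $\int\psi\,d\mu=0$, and $\Delta=\int x\psi(x)\,\mu(dx)>0$. The maker reads $\xi_t$ from $P_t$ and quotes as follows.
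\begin{itemize}
\item If $\theta_t>0$ and $\xi_t\in G^-$, then with probability $\theta_tc/(\varphi\mu(G^-))$ she draws $x\sim\mu^+$ and quotes $\alpha_t=P_t(e^{x-\xi_t}-1)/\sqrt{Q_t^+}$ and $\beta_t=0$.
\item If $\theta_t<0$ and $\xi_t\in G^+$, then with probability $|\theta_t|c/((1-\varphi)\mu(G^+))$ she draws $x\sim\mu^-$ and quotes $\alpha_t=0$ and $\beta_t=P_t(e^{x-\xi_t}-1)/\sqrt{Q_t^-}$.
\item In all other cases she quotes $\alpha_t=\beta_t=0$.
\end{itemize}
If the taker trades on the side with a nonzero quote, then $X_t=x$. Otherwise $X_t=\xi_t$. Hence the conditional law of $X_t$ is $\mu+\theta_tc(\mu^+-\mu^-)=(1+\theta_t\psi)\mu$, and the claims about $d_t$ follow. Each trade takes at most a fraction $k^2$ of the seller's inventory and a fraction $k^2e^{\bar d}$ of the buyer's cash, so all positions stay positive. \qed

\subsection{Proof of Theorem~\ref{th:invisible} and Corollary~\ref{cor:branch}}\label{app:invisible}

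Part (ii) is Lemma~\ref{lem:audit} with $\omega_t\equiv0$. It gives the ``only if'' statement, because that audit fires with probability at most $\eta<1$ under an invisible profile. For part (i) we analyze Algorithm~\ref{alg:secret}.

\emph{Step 1: parameters.} Let $y_s=\sum_{t\ge s}g(t)/t^2$. By \eqref{eq:copson}, $\sum_sy_s^2<\infty$. Since $y$ is nonincreasing and $g$ is nondecreasing,
\[
\sum_{s\le t}y_s\ge ty_t\ge t\,g(t)\sum_{s\ge t}s^{-2}\ge g(t).
\]
Set $w_t=\bigl(\sum_{s\ge1}y_s^2\big/\sum_{s\ge t}y_s^2\bigr)^{1/8}$. Then $w_1=1$ and $w_t\uparrow\infty$, and \eqref{eq:tails} gives $\sum_ty_t^2w_t^4<\infty$. Take
\[
b_t=\min\{1,y_tw_t^2\},\qquad u_t=\eta/w_t .
\]
For large $t$ we have $b_tu_t=\eta\,y_tw_t$. Since $w_t\to\infty$ and $g(t)\to\infty$,
\begin{equation}\label{eq:params}
\sum_tb_t^2<\infty,\qquad \frac1{g(t)}\sum_{s\le t}b_su_s\to\infty .
\end{equation}

\emph{Step 2: the tilts are admissible.} The quantities $p_t$ and $Z_{t-1}$ are deterministic functions of the first $t-1$ returns. For every $x$,
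\begin{equation}\label{eq:balance}
p_t\bigl(1-b_t(1-p_t)\psi(x)\bigr)+(1-p_t)\bigl(1+b_tp_t\psi(x)\bigr)=1 .
\end{equation}
We have $p_1=\eta$. If $p_t\in(0,1)$, both summands in \eqref{eq:balance} are positive, so both lie in $(0,1)$. Now $p_{t+1}$ is the first summand at $x=X_t$, multiplied by $u_{t+1}/u_t\in(0,1]$. By induction $p_t\in(0,1)$ for every sequence of returns, and so $|\theta_t|\le1$.

\emph{Step 3: invisibility.} We show by induction that $(X_1,\dots,X_t)$ has law $\mu^{\otimes t}$. The case $t=0$ is trivial. Assume the claim for $t-1$.

Given any value of $\tau$ larger than $t$, the tilts in rounds $s\le t$ are $-b_s(1-p_s)$. By Lemma~\ref{lem:tilt}, the first $t-1$ returns then have density $Z_{t-1}$ with respect to $\mu^{\otimes(t-1)}$. So their law restricted to $\{\tau>t\}$ has density $u_tZ_{t-1}=p_t$. By the induction hypothesis, their law restricted to $\{\tau\le t\}$ has density $1-p_t$.

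On these two events, the conditional density of $X_t$ is $1-b_t(1-p_t)\psi$ and $1+b_tp_t\psi$, respectively. The density of $(X_1,\dots,X_t)$ is therefore the left-hand side of \eqref{eq:balance}, which is one. The profile does not use $U$, so it is invisible.

\emph{Step 4: $Z_t$ has a positive limit.} By Step 3, the variables $e_t=b_t(1-p_t)\psi(X_t)$ are martingale differences in the filtration of the returns, with $|e_t|\le b_t/2$. By \eqref{eq:params}, both $\sum_te_t$ and $\sum_te_t^2$ converge almost surely. Since $|\log(1-z)+z|\le z^2$ for $|z|\le1/2$, the product $Z_t=\prod_{s\le t}(1-e_s)$ converges almost surely to some $Z_\infty\in(0,\infty)$.

\emph{Step 5: overpricing.} The date $\tau$ is almost surely finite, and $\theta_t=b_tu_tZ_{t-1}$ for $t\ge\tau$. Hence $\sum_{s\le t}\theta_s$ and $\sum_{s\le t}|\theta_s|$ are both asymptotic to $Z_\infty\sum_{s\le t}b_su_s$.

In the full filtration $(\F_t)$, which contains $\tau$, the variables $d_t-\Delta\theta_t$ are martingale differences. Their conditional variances are at most $\bar d^{\,2}|\theta_t|$, because $d_t\ne0$ with conditional probability $c|\theta_t|\le|\theta_t|$ in the construction of Lemma~\ref{lem:tilt}. Lemma~\ref{lem:mart} gives
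\[
M_t=(1+o(1))\,\Delta Z_\infty\sum_{s\le t}b_su_s\qquad\text{almost surely},
\]
and so $M_t/g(t)\to\infty$ by \eqref{eq:params}. Finally, $\Pb(\tau=1)=1-\eta$, and on this event no impact is negative. This proves the theorem.

\emph{The corollary.} Run the same algorithm with $\tau$ set to $1$. The resulting law is that of the invisible profile conditioned on $\{\tau=1\}$, an event of probability $1-\eta$. Almost sure statements are preserved, and expectations of nonnegative variables grow by a factor of at most $1/(1-\eta)$. Since $M_t\ge0$, Fatou's lemma gives $\E M_t/g(t)\to\infty$, while $\E\Phi_t\le A(t)/(1-\eta)$. \qed

\subsection{Proof of Theorem~\ref{th:design} and Remark~\ref{rem:shared}}

The previous construction turns $\xi_1,\dots,\xi_t$ and independent coins into a value $X_t$, and this map does not involve portfolios. The informed agent runs it privately with fresh coins, including the one that stands for the taker's side. She then follows her original strategy with $X_t$ in place of $\xi_t$.

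With all strategies fixed, the original record is a function $H(U,\xi)$. The new record is $H(U,X)$, and $(U,X)$ has the same law as $(U,\xi)$. This proves the claim on laws. In particular, any constraint on the record that held almost surely still holds. The new mispricing is
\[
M_t=\Bigl(\log S_t-G_t(U)-\sum_{s\le t}X_s\Bigr)+\sum_{s\le t}(X_s-\xi_s).
\]
As a process, the first term has the law of the original mispricing. Its ratio to $g(t)$ is therefore almost surely bounded below. The ratio of the second term to $g(t)$ tends to infinity.

Now suppose that the original profile is a Nash equilibrium. The sequence $X$ does not depend on anyone's actions, so the equality of laws also holds after any deviation by another agent. Each such deviation has the same expected payoff as before. The informed agent faces unchanged opponents and receives her original, optimal payoff. So the new profile is a Nash equilibrium.

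For the remark, apply the distribution function of $\mu$ to $\xi_1$. The result is uniform, and its odd and even binary digits give two independent uniform variables. Map the first through the quantile function to obtain $X_1\sim\mu$. Use the second to generate all coins of the construction, run from round $2$ with the rate $t\mapsto g(t+1)$. Then $X$ is i.i.d.\ with law $\mu$, has the required cumulative excess, and is a deterministic non-anticipating function of $\xi$. Every informed agent computes the same $X$, and the argument for the record and for $M_t$ applies unchanged. \qed

\subsection{Proof of Theorem~\ref{th:appraisal}}

Part (ii) is Lemma~\ref{lem:audit}.

\emph{Part (i).} Since $g(t)/t$ is nonincreasing, $0\le g(t)-g(t-1)\le g(t)/t$. For a large $t_0$, use no impact up to round $t_0$, and afterwards apply Lemma~\ref{lem:tilt} with
\[
\theta_t=\frac{2}{\Delta}\bigl(g(t)-g(t-1)\bigr)\in[0,1].
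\]
These tilts are square-summable, and the pairs $(\xi_t,X_t)$ are independent across rounds. For $t>t_0$ we have $\E M_t=2(g(t)-g(t_0))$ and $\operatorname{Var}M_t\le2\bar d\,g(t)$. By Lemma~\ref{lem:mart}, $M_t/g(t)\to2$ almost surely.

Apart from the independent element $U$, the regulator's observations are equivalent to the returns together with the residuals
\[
\sqrt{\omega_t}\,\log(\hat F_t/S_t)=\zeta_t-\sqrt{\omega_t}\,M_t\qquad(\omega_t>0).
\]
Under an honest profile the residuals are i.i.d.\ standard normal and independent of the returns. Under our profile, given $(\xi,X)$, they are independent normal variables with unit variance and means $-\sqrt{\omega_t}M_t$. The relative entropy of $(1+\theta\psi)\mu$ with respect to $\mu$ is at most $\theta^2\int\psi^2d\mu\le\theta^2$. By the chain rule and convexity, the relative entropy of the observations over any horizon, with respect to the honest law, is at most
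\[
\sum_{t>t_0}\Bigl(\theta_t^2+\tfrac12\omega_t\E M_t^2\Bigr)
\le\sum_{t>t_0}\Bigl(\theta_t^2+2\omega_tg(t)^2+\bar d\,\omega_tg(t)\Bigr).
\]
This tends to zero as $t_0\to\infty$. Pinsker's inequality completes the proof.

\emph{Part (iii).} If $\sum_t\omega_t=\infty$, apply Lemma~\ref{lem:audit} with $g\equiv1$. Otherwise $z_t=t^{-2}+\omega_t$ is summable. Put $w_t=\bar z_t^{-1/4}$ and $g(t)=\min_{s\le t}w_st/s$. Since $w_t\uparrow\infty$, the sequence $g$ is a rate, $g(t)/t$ is nonincreasing, and $g(t)\le w_t$. By \eqref{eq:tails}, $\sum_tz_tg(t)^2<\infty$. Part (i), applied with distance $(1-\eta)/2$, gives a persistently overpricing profile under which every audit of level $\eta$ fires with probability less than one. \qed

\subsection{Proof of Theorem~\ref{th:myopic}}

Let $N_t$ be the number of non-quiet rounds up to $t$. Define
\[
\bar f_s=\int f_s(U,X_1,\dots,X_{s-1},x)\,\mu(dx),\qquad
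\bar\Phi_t=\sum_{s\le t}\bar f_s,\qquad
L_t=\prod_{s\le t}\ell_{a_s}(X_s).
\]

\emph{Step 1: either manipulation or fines are frequent.} Let $f_{\max}$ bound the fines and let $\bar\kappa=\max_a|\kappa(a)|$. Choose $K$ such that $f_{\max}\,\nu_a(\ell_a>K)\le\rho/2$ for all $a$. Then the expected fine of any action in round $s$ lies between $0$ and $K\bar f_s+\rho/2$.

Apply the definition of $\rho$ to the empirical distribution of the quiet rounds up to $t$. It gives an agent $i$ and an action $b$ such that the sum of $\kappa(b,a_{s,-i})$ over these rounds is at least $\rho(t-N_t)$. Since $\kappa$ vanishes on $\A_0$, the regret of $i$ with respect to $b$ is at least
\[
\rho(t-N_t)-2\bar\kappa N_t-K\bar\Phi_t-\rho t/2 .
\]
There are finitely many pairs $(i,b)$, and each has regret at most $o(t)$. So there is a constant $c_0>0$ such that, almost surely,
\begin{equation}\label{eq:either}
\max\{N_t,\bar\Phi_t\}\ge c_0t\qquad\text{for all large }t .
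\end{equation}

\emph{Step 2: fines require evidence.} Given $\F_{t-1}$, the return $X_t$ has density $\ell_{a_t}>0$. Hence for every measurable $H\ge0$,
\[
\E\Bigl[\frac{H(U,X_1,\dots,X_t)}{L_t}\Bigm|\F_{t-1}\Bigr]
=\frac1{L_{t-1}}\int H(U,X_1,\dots,X_{t-1},x)\,\mu(dx).
\]
Iterating shows that $\E[H/L_t]$ is the honest expectation of $H$. In particular,
\begin{equation}\label{eq:change}
\E[\bar\Phi_t/L_t]=A(t).
\end{equation}

\emph{Step 3: part (i).} Choose $t_j\uparrow\infty$ with $A(t_j)\le4^{-j}t_j$. By \eqref{eq:change}, Markov's inequality and the Borel--Cantelli lemma, almost surely $\bar\Phi_{t_j}\le2^{-j}t_jL_{t_j}$ for all large $j$. If $N_t$ is bounded, then $L_t$ is eventually constant, so $\bar\Phi_{t_j}=o(t_j)$. This contradicts \eqref{eq:either}. Thus $N_t\to\infty$ almost surely.

Put $\bar M_t=\sum_{s\le t}m(a_s)$. Quiet rounds contribute nothing to $M_t$ or to $\log L_t$. Lemma~\ref{lem:mart} with $V_t=N_t$ therefore gives
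\[
M_t=\bar M_t+o(N_t),\qquad \log L_t=\sum_{s\le t}D(a_s)+o(N_t).
\]
Let $m_0$ be the smallest positive value of $m$. On $\mathcal E$ we have $\bar M_t\ge m_0N_t-O(1)$ and $\sum_{s\le t}D(a_s)\le\bar M_t/c^\star+O(1)$. Consequently, on $\mathcal E$,
\begin{equation}\label{eq:price}
M_t=(1+o(1))\bar M_t\to\infty,\qquad c^\star\log L_t\le(1+o(1))\bar M_t .
\end{equation}

\emph{Step 4: part (ii).} Let $t=2^j$. By \eqref{eq:change}, Markov's inequality and the Borel--Cantelli lemma, almost surely $\bar\Phi_t\le j^2(1+A(t))L_t$ for all large $j$. Together with \eqref{eq:either}, this shows that for each large $j$ either $N_t\ge c_0t$ or $L_t\ge t^{1-\gamma-o(1)}$. On $\mathcal E$, the first case makes $\bar M_t$ linear in $t$, and in the second case \eqref{eq:price} applies. In both,
\[
\bar M_t\ge\bigl((1-\gamma)c^\star-o(1)\bigr)\log t .
\]
On $\mathcal E$ the sequence $\bar M_t$ is eventually nondecreasing, so the bound extends from powers of two to all $t$. By \eqref{eq:price} it holds for $M_t$ as well. \qed

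\subsection{Proof of Theorem~\ref{th:sharp}}

By linear independence there is exactly one quiet action, which we call $0$. Let $\star$ be an action that attains $c^\star$.

\emph{Step 1: steering the learner.} By linear independence, the map $h\mapsto(\int h\,d\nu_a)_{a\in\A}$ from bounded measurable functions is onto $\mathbb R^{\A}$. So for each $b\in\A$ there is a bounded function $h_b$ with
\[
\kappa(a)-\int h_b\,d\nu_a=\mathbf 1\{a=b\}+\text{constant}.
\]
Adding a constant makes $h_b$ nonnegative. Constants do not affect the projection. Under the fine $h_b(X_t)$, the update is therefore
\[
q_{t+1}(a)=\bigl(q_t(a)+\lambda\mathbf 1\{a=b\}-z\bigr)^+
\]
for some $z>0$. No coordinate other than $b$ increases, and coordinate $b$ gains $\lambda-z$. Unless $q_{t+1}(b)=1$, some other coordinate stays positive and loses exactly $z$. In that case $\lambda-z\ge z$, so the gain is at least $\lambda/2$. Hence after $n_0=\lceil2/\lambda\rceil$ consecutive rounds of this fine, the learner plays $b$ for as long as the fine is kept.

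\emph{Step 2: the schedule.} Let $c_1=(1-\gamma)/D(\star)$ and $t_j=\lceil e^{j^2/c_1}\rceil$. Let $W$ be the set of rounds in the windows $[t_j,t_j+2j)$, $j\ge1$. Up to time $t$ there are $O(\sqrt{\log t})$ windows, and
\[
|W\cap[1,t]|=c_1\log t+O(\sqrt{\log t}).
\]
Put $\Lambda_t=\sum_{s\in W,\,s<t}\log\ell_\star(X_s)$ and
\[
f_t=\begin{cases}
h_\star(X_t)&\text{if }t\in W,\\
h_0(X_t)&\text{if }t\notin W\text{ and }\Lambda_t\ge(1-\gamma)\log t-(\log t)^{3/4},\\
0&\text{otherwise.}
\end{cases}
\]
Under an honest profile $\E e^{\Lambda_t}=1$. By Markov's inequality the second case then has probability at most $t^{\gamma-1}e^{(\log t)^{3/4}}$. Summing over rounds gives $A(t)\le t^{\gamma+o(1)}$.

\emph{Step 3: the learner's path.} By Step 1, the learner plays $\star$ in all but at most $n_0$ rounds of each window. The conditional mean of $\log\ell_\star(X_s)$ is $D(\star)$ when she does, and is bounded in the remaining rounds. Lemma~\ref{lem:mart} gives
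\[
\Lambda_t=(1-\gamma)\log t+O\bigl((\log t)^{2/3}\bigr)\qquad\text{almost surely}.
\]
So the third case of the schedule occurs only finitely often. From some time on, $q_t$ is supported on $\{0,\star\}$, which shows that $\mathcal E$ holds. The learner also plays $0$ in all but at most $n_0$ rounds of each later gap between windows.

Thus $\star$ is played $c_1\log t+O(\sqrt{\log t})$ times up to $t$. By Lemma~\ref{lem:mart}, $M_t/\log t\to c_1m(\star)=(1-\gamma)c^\star$. The rewards are bounded and the learner maximizes $R_s$ in all but $O(\sqrt{\log t})$ of the first $t$ rounds, so she has no regret. \qed

\subsection{Proof of Theorem~\ref{th:farsighted}}

\emph{Part (i).} Fix $0<z<z'<1-2\gamma$ and a large $K$. Let $\chi$ be the function $x\mapsto\max\{-K,\min\{x,K\}\}$, centered and scaled to have mean zero and variance one under $\mu$. It is bounded and nondecreasing, and $\sigma_K=\int x\chi(x)\,\mu(dx)$ tends to $\sigma$ as $K\to\infty$.

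Let $\theta=\sqrt{z\log T/T}$, with $T$ so large that $|\theta\chi|\le1/2$. The law $\nu=(1+\theta\chi)\mu$ has a nondecreasing density with respect to $\mu$, so it stochastically dominates $\mu$. There is therefore a randomized rule that turns $\xi_t$ into a return $X_t\ge\xi_t$ with law $\nu$. Its mean log-impact is $\theta\sigma_K$.

Put $L_t=\prod_{s\le t}(1+\theta\chi(X_s))$. Let $\pi_T$ apply the rule up to and including the first round $\vartheta$ with $L_\vartheta>T^{z'/2}$, and have no impact afterwards. The first $T$ returns are independent of $U$ and have density $L_{\vartheta\wedge T}\le2T^{z'/2}$. Since $\gamma+z'/2<1/2$,
\[
\E\Phi_T\le2T^{z'/2}A(T)=o(\sqrt T).
\]

Under $\nu$, the variable $\log(1+\theta\chi)$ has mean $\theta^2/2+O(\theta^3)$ and variance $O(\theta^2)$. The partial sums of $T$ independent copies thus have means at most $(z/2+o(1))\log T$ and variances $O(\log T)$. Kolmogorov's maximal inequality gives $\Pb(\vartheta\le T)=O(1/\log T)$. Therefore
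\[
\E M_T=\theta\sigma_K\,\E[\vartheta\wedge T]=(1-o(1))\,\sigma_K\sqrt{zT\log T}.
\]
Letting $K\to\infty$ and $z\uparrow1-2\gamma$ along a diagonal sequence proves the claim.

\emph{Part (ii).} We have $\E M_T=\E Y_T$, and $y-2(y-r)^+=r-|y-r|$ for all real $y$ and $r$. Hence
\[
J_T(\pi)\le r_T-\E|Y_T-r_T| .
\]
This gives $J_T\le r_T$. If $J_T\ge(1-o(1))r_T$, it also gives $Y_T/r_T\to1$ in $L^1$. Since $\E|B_T|\le\sigma\sqrt T=o(r_T)$, the same holds for $M_T/r_T$.

It remains to bound the burden $A(T)=2\,\E\max_{s\le T}(B_s-r_s)^+$. Fix $\varrho>1$. For large real $n$, let $\lambda_n=r_n/(\sigma^2\varrho n)$, which tends to zero. By the moment assumption,
\[
\log\E e^{\lambda_n(\xi_1-\E\xi_1)}=(1+o(1))\,\sigma^2\lambda_n^2/2 .
\]
Doob's inequality for the submartingale $e^{\lambda_nB_s}$ gives, for all $y\ge0$,
\[
\Pb\Bigl(\max_{s\le\varrho n}B_s\ge r_n+y\Bigr)
\le\exp\Bigl(-\lambda_ny-(1-o(1))\frac{r_n^2}{2\sigma^2\varrho n}\Bigr)
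=e^{-\lambda_ny}\,n^{-(1-2\gamma)/(2\varrho)+o(1)},
\]
where the $o(1)$ terms do not depend on $y$. Integrate over $y$, and use that $1/\lambda_n=n^{1/2+o(1)}$ and that $r_s$ is nondecreasing. This yields
\[
\E\max_{n\le s\le\varrho n}(B_s-r_s)^+\le n^{\gamma_\varrho+o(1)},
\qquad \gamma_\varrho=\frac12-\frac{1-2\gamma}{2\varrho}>0 .
\]
Summing over the $O(\log T)$ blocks with $n=\varrho^j\le T$ gives $A(T)\le T^{\gamma_\varrho+o(1)}$. As $\varrho\downarrow1$ we have $\gamma_\varrho\downarrow\gamma$, so the schedule has exponent at most $\gamma$. \qed

\end{document}
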